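\documentclass[reprint,showkeys,aps,pre,twocolumn,10pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\begin{document}
\title{Two-Strategy Replicator-Mutator Equation with Distributed Social Delay:
Generic Convergence or Arbitrary Amplitude Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single information lag can turn the mixed equilibrium of a two-strategy game into a limit cycle. We ask what else can happen when the lag varies among individuals. We consider the replicator-mutator equation with finitely many social delays, distributed alike for cooperators and defectors. The payoffs are arbitrary, and mutation is either absent or acts at a positive rate in both directions. We prove that the Hopf condition of Mittal, Mukhopadhyay, and Chakraborty splits this six-parameter family into two extremes. If no interior fixed point satisfies the condition, then for every distribution of lags an open dense set of initial histories converges to fixed points. If one does, then every smooth inward-pointing vector field on a ball of any dimension is reproduced, to any prescribed $C^1$ accuracy, by the slowly varying amplitudes of small oscillations on an attracting invariant manifold. Only the distribution of lags is chosen, and all but an arbitrarily small fraction of the population can share one lag. In particular, each such game has, for suitable lags, chaotic attractors with arbitrarily many unstable directions. The second alternative extends to asymmetric delays, to biological delays with nonnegative payoffs, and to every smooth scalar delay equation that satisfies the Hopf condition and cannot be linearized to third order.
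\end{abstract}

\keywords{Evolutionary Game Theory, Replicator Dynamics, Distributed Delay, Hopf Bifurcation, Chaos}
\maketitle

\section{Introduction}
\label{sec:1}

Games with two strategies owe their place in the study of cooperation to their simplicity. The state of the population is one number, the fraction of cooperators, and under the replicator equation~\cite{taylor} that number moves monotonically to a rest point. Mutation shifts the rest points and changes nothing else in this picture. Cycles and chaos are usually attributed to games with more strategies~\cite{hofbauer}.

Players, however, often act on old information. A long enough lag of this kind, called social delay, destabilizes a mixed equilibrium~\cite{tao,alboszta} and creates a limit cycle~\cite{wesson}. Mittal, Mukhopadhyay, and Chakraborty~\cite{mittal} combined delay with additive and multiplicative mutation. They expressed the possibility of a Hopf bifurcation as an inequality, $\alpha>|\beta|$, between the delayed and the instantaneous feedback at a fixed point, and they charted it for representative payoff matrices. They left open what happens over the whole space of four payoffs and two mutation parameters. Being local, the inequality also does not say whether oscillations are really absent when it fails, or whether limit cycles are all there is when it holds.

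These questions become more pressing once one admits that not everybody's information is equally old. Distributions of lags have been studied mainly through local stability and bifurcation analysis~\cite{iijima11,iijima12,benkhalifa,omelchenko}. Irregular dynamics have been reported in delayed games with further ingredients, such as mutation feedback~\cite{wang} or population size~\cite{argasinski}. With one lag and monotone feedback, chaos is excluded by a Poincar\'e--Bendixson theorem~\cite{mps}.

We prove that, for social delays distributed alike in the two types, the inequality $\alpha>|\beta|$ is the exact boundary between the simplest behaviour and arbitrarily complicated behaviour. We assume only that mutation, if present, acts in both directions. On one side of the boundary, generic solutions converge whatever the lags. On the other side, the amplitudes of small oscillations can be made to follow any finite-dimensional dissipative dynamics, up to an arbitrarily small error, by choosing the lags alone. For instance, a Snowdrift game can imitate the replicator dynamics of a game with any number of strategies.

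The closest earlier results are the realization theorems for delay equations~\cite{faria,hmo}, and in particular the realization of amplitude equations at multiple Hopf points by Choi and LeBlanc~\cite{choi}. There the nonlinear terms of the equation are chosen to fit the target. Networks have also been emulated by one delay equation with time-modulated feedback~\cite{stelzer}, and general vector fields by Lotka--Volterra systems with many species and freely chosen interactions~\cite{kozlov}. Here the equation is scalar and autonomous, its nonlinearity is dictated by a fixed game, and the only freedom is a probability distribution.

The paper is arranged as follows. Sec.~\ref{sec:2} describes the equation without delay. Sec.~\ref{sec:3} introduces the lags and then states and proves the theorems. Sec.~\ref{sec:6} discusses their scope. Three supporting arguments are given in the appendices.

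\section{Replicator-Mutator Equation}
\label{sec:2}

Let $x$ be the fraction of cooperators and let the payoff matrix be
\[
{\sf\Pi}=\begin{bmatrix}a&b\\c&d\end{bmatrix}.
\]
If the fraction of cooperators is perceived to be $v$, the fitnesses are $f_1(v)=av+b(1-v)$ and $f_2(v)=cv+d(1-v)$. Let $q\in[0,1]$ be the probability of faithful replication and $\mu\ge0$ the rate of additive mutation. The replicator-mutator equation of Ref.~\cite{mittal} is $\dot x=F(x,x)$, where
\begin{align}
F(x,v)={}&(q-x)\,xf_1(v)+(1-q-x)(1-x)f_2(v)\nonumber\\
&+\mu(1-2x).
\label{eq:F}
\end{align}
The total rates of mutation away from the two types are $m_j=(1-q)f_j+\mu$. Our standing assumption is
\begin{equation}
(q,\mu)=(1,0)\quad\text{or}\quad m_1,m_2>0\ \text{ on }[0,1].
\tag{M}
\end{equation}
It holds for positive payoffs, for nonnegative payoffs if $\mu>0$, and for all payoffs if $q=1$. Since $F(0,v)=m_2(v)$ and $F(1,v)=-m_1(v)$, it keeps $x$ in $[0,1]$, with or without social delay.

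Suppose that mutation is present. In terms of the odds $r=x/(1-x)$,
\begin{equation}
F=(1-x)^2\left[m_2+q(f_1-f_2)r-m_1r^2\right].
\label{eq:odds}
\end{equation}
Hence, for each $v\in[0,1]$, the function $F(\cdot,v)$ has exactly one zero $G(v)$ in $[0,1]$. This zero is interior and simple, and $F(x,v)$ has the sign of $G(v)-x$. We call $G$ the response map. Its fixed points are the fixed points of the dynamics, and there are at most three of them.

\begin{lemma}
\label{lem:G}
Assume (M), with mutation present.
\begin{enumerate}
\item[(a)] Either $G$ is constant or $G'$ never vanishes.
\item[(b)] If $q\le3/4$, then $G$ strictly decreases distances measured in log-odds.
\item[(c)] If $q>1/2$ and $G$ is not constant, its Schwarzian derivative $SG=G'''/G'-\frac32(G''/G')^2$ is negative.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G'=-F_v/F_x$ with $F_x<0$, and $F_v$ depends on $x$ alone. If $F_v$ vanishes at $x_0=G(v_0)$, then $F(x_0,v)=0$ for all $v$, so $G$ is constant. This proves (a).

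For $q<1$ put $\ell=q/(1-q)$. If $\ell=1$, then $G\equiv1/2$. Otherwise, by Eq.~(\ref{eq:odds}), the odds $r$ of $G(v)$ satisfy
\begin{equation}
\frac{m_1(v)}{m_2(v)}=R(r):=\frac{1-\ell r}{r(r-\ell)}.
\label{eq:R}
\end{equation}
The left side is a M\"obius function of the odds of $v$ with positive coefficients. Its logarithmic derivative with respect to these odds therefore lies in $(-1,1)$. On the other hand,
\[
\frac{d\log R}{d\log r}=\frac1{\ell r-1}+\frac1{\ell/r-1}.
\]
Since $R>0$, the two denominators have the same sign. For $\ell<1$ both lie in $[-1,0)$, and the sum has modulus at least $2$. For $\ell>1$ both are positive and their product is at most $(\ell-1)^2$, so the sum is at least $2/(\ell-1)$. This proves (b), because $q\le3/4$ means $\ell\le3$.

A rational map of degree two with critical points $r_1,r_2$ has Schwarzian derivative
\[
-\frac32\,\frac{(r_1-r_2)^2}{(r-r_1)^2(r-r_2)^2},
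\]
which is positive for real $r$ if $r_1=\bar r_2$ is not real. The critical points of $R$ solve $\ell r^2-2r+\ell=0$, and they are not real when $\ell>1$. For $q=1$, Eq.~(\ref{eq:R}) is replaced by $(f_1-f_2)/\mu=R(r):=r-1/r$, with critical points $\pm i$. In both cases $G$ is a branch of $R^{-1}$ composed with M\"obius maps. This proves (c).
\end{proof}

\section{Delayed Replicator-Mutator Equation}
\label{sec:3}

\subsection{Two Alternatives: Convergence and Universality}
\label{sec:3.1}

Suppose that a fraction $w_k>0$ of each type uses information of age $\tau_k\ge0$, and that the lag is not inherited. Such a finitely supported probability measure $K$ is called a \emph{lag distribution}. The dynamics is
\begin{equation}
\dot x(t)=\int F\big(x(t),x(t-s)\big)\,K(ds).
\label{eq:main}
\end{equation}
A state is a continuous history on $[-h,0]$, where $h=\max_k\tau_k$, and we use the supremum norm.

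For a single lag, Eqs.~(\ref{eq:F}) and (\ref{eq:main}) give the symmetric social delay model of Ref.~\cite{mittal}. The other five models studied there correspond to other choices of $F$. For biological delay, the products $xf_1(v)$ and $(1-x)f_2(v)$ in Eq.~(\ref{eq:F}) become $vf_1(v)$ and $(1-v)f_2(v)$. For asymmetric delay of either kind, one of the two products is evaluated at $v=x$.

At a fixed point $x^*$ put
\[
\alpha=-F_v(x^*,x^*),\qquad\beta=F_x(x^*,x^*).
\]
The Hopf condition of Ref.~\cite{mittal} is equivalent to
\begin{equation}
\alpha>|\beta|.
\label{eq:hopf}
\end{equation}
Under this condition a single lag destabilizes $x^*$ at
\[
\tau_H=\frac{\cos^{-1}(\beta/\alpha)}{\sqrt{\alpha^2-\beta^2}}.
\]

The fixed points of Eq.~(\ref{eq:main}) do not depend on $K$. A vector field with many zeros can therefore not be reproduced literally, and we reproduce it by the amplitudes of oscillations.

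\begin{definition}
Eq.~(\ref{eq:main}) is \emph{universal} at $x^*$ if the following holds. Let $V$ be any smooth vector field on a closed ball $\Ball\subset\mathbb R^n$ that points strictly inward on the boundary, and let $\eta>0$. Then there are an integer $N>n$, a vector $\omega\in\mathbb R^N$ of distinct positive frequencies, $C^1$ maps $\widetilde V:\Ball\to\mathbb R^n$ and $\Omega:\Ball\to\mathbb R^N$ with $\|\widetilde V-V\|_{C^1}<\eta$, and lag distributions $K_\varepsilon$ with a common support, such that for all small $\varepsilon>0$:
\begin{enumerate}
\item[(U1)] $K_\varepsilon$ gives weight more than $1-\eta$ to one lag, which is within $\eta$ of $\tau_H$.
\item[(U2)] With $K=K_\varepsilon$ there is a forward invariant manifold that attracts all histories in a neighbourhood of itself. It has coordinates $(p,\theta)\in\Ball\times\mathbb T^N$ in which, with $T=\varepsilon^2t$,
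\begin{equation}
\begin{aligned}
dp/dT&=\widetilde V(p)+o(1),\\
d\theta/dT&=\varepsilon^{-2}\omega+\Omega(p)+o(1).
\end{aligned}
\label{eq:target}
\end{equation}
The errors tend to zero in $C^1(\Ball\times\mathbb T^N)$ as $\varepsilon\to0$.
\item[(U3)] On this manifold,
\[
\Big|x-x^*-2\varepsilon\sum_{j=1}^N\rho_j(p)\cos\theta_j\Big|<\eta\varepsilon,
\]
where the $\rho_j$ are positive functions independent of $\varepsilon$, and $\rho_j^2=e^{p_j}$ for $j\le n$.
\end{enumerate}
\end{definition}

In words, the logarithms of the powers in $n$ spectral lines of $x(t)$ obey the prescribed differential equation.

\begin{theorem}
\label{thm:1}
Let $F$ be given by Eq.~(\ref{eq:F}), and fix any payoffs and mutation parameters satisfying (M).
\begin{enumerate}
\item[(i)] If no fixed point in $(0,1)$ satisfies $\alpha>|\beta|$, then for every lag distribution an open dense set of histories with values in $[0,1]$ converges to fixed points. If, in addition, mutation is present and the fixed point is unique, then every such history converges.
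\item[(ii)] If a fixed point $x^*\in(0,1)$ satisfies $\alpha>|\beta|$, then Eq.~(\ref{eq:main}) is universal at $x^*$.
\end{enumerate}
\end{theorem}

Part (ii) is a case of a general result. Call $F$ \emph{genuinely nonlinear} at $x^*$ if no change of variable linearizes it to third order. That is, there is no smooth $\xi$ with $\xi(0)=0$ and $\xi'(0)=1$ such that
\begin{equation}
\xi'(u)F(x^*+u,x^*+v)=\beta\xi(u)-\alpha\xi(v)+O_4,
\label{eq:lin}
\end{equation}
where $O_k$ denotes terms of order at least $k$ in $(u,v)$.

\begin{theorem}
\label{thm:2}
Let $F$ be any smooth function with $F(x^*,x^*)=0$ and $\alpha>|\beta|$ that is genuinely nonlinear at $x^*$. Then Eq.~(\ref{eq:main}) is universal at $x^*$.
\end{theorem}

Appendix~\ref{app:C} shows that condition~(\ref{eq:hopf}) implies genuine nonlinearity in the three social delay models, and in the three biological delay models when the payoffs are nonnegative. Thus Theorem~\ref{thm:2} implies Theorem~\ref{thm:1}(ii). We prove Theorem~\ref{thm:1}(i) first.

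\subsection{Convergence for Every Distribution of Lags}
\label{sec:3.2}

The case of no mutation is treated in Appendix~\ref{app:A}. With mutation present, we compare the delay equation with an interval map and use its Schwarzian derivative, a well-known method~\cite{singer,liz}.

Since $F$ is affine in $v$, Eq.~(\ref{eq:main}) reads $\dot x=F(x,v(t))$ with $v(t)=\int x(t-s)K(ds)$. Let $\lo$ and $\hi$ be the lower and upper limits of a solution. Eventually $v(t)$ stays in any given neighbourhood of $[\lo,\hi]$. Moreover, $x$ moves towards $G(v(t))$, at a speed that is bounded below as long as their distance is. Therefore
\begin{equation}
[\lo,\hi]\subset G\big([\lo,\hi]\big).
\label{eq:enclose}
\end{equation}
This forces $\lo=\hi$ if $G$ is constant or, by Lemma~\ref{lem:G}(b), if $q\le3/4$.

Let $q>3/4$ and $G'<0$. The fixed point $x^*$ is unique, and Eq.~(\ref{eq:enclose}) says that $G(\hi)\le\lo$ and $\hi\le G(\lo)$. Suppose that $\lo<\hi$. Then $\lo<x^*<\hi$, and $H=G\circ G$ satisfies $H(\lo)\le\lo$ and $H(\hi)\ge\hi$. By the mean value theorem, $H'\ge1$ at some point on each side of $x^*$. By Lemma~\ref{lem:G}(c), $SH<0$, so the positive function $H'$ has no interior local minimum. Hence $H'(x^*)>1$. Since $G'(x^*)=\alpha/\beta$ and $\beta<0$, this gives $\alpha>|\beta|$, contrary to the hypothesis. So every solution converges.

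Finally let $G'>0$. Now Eq.~(\ref{eq:enclose}) says that
\begin{equation}
G(\lo)\le\lo,\qquad G(\hi)\ge\hi.
\label{eq:incr}
\end{equation}
If the fixed point is unique, it follows that $\hi\le x^*\le\lo$, and every solution converges. If there are several, Appendix~\ref{app:B} proves convergence on an open dense set. This establishes Theorem~\ref{thm:1}(i).

\subsection{Linear Stability Analysis}
\label{sec:3.3}

From here on, $F$ is as in Theorem~\ref{thm:2}. The proof has three steps. We first split the Hopf mode into a cluster of modes with prescribed nonlinear responses. We then design a cluster that reproduces $V$. Finally we return to the delay equation.

Write $\widehat K(\lambda)=\int e^{-\lambda s}K(ds)$, and use the same notation for Laplace transforms of functions. The characteristic function at $x^*$ is
\begin{equation}
D(\lambda)=\lambda-\beta+\alpha\widehat K(\lambda).
\end{equation}
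All its roots with $\RE\lambda\ge0$ lie in the disc $|\lambda|\le\alpha+|\beta|$, whatever $K$ is. Perturbation arguments for these roots therefore take place on a fixed compact set.

We also need the cubic interaction coefficients. Let $F_{jk}$ be the Taylor coefficient of $u^jv^k$ in $F(x^*+u,x^*+v)$, and put $\kappa(\xi)=\widehat K(i\xi)$. On oscillations with frequencies $\xi_1,\xi_2,\xi_3$, the quadratic and cubic parts of Eq.~(\ref{eq:main}) act through the symmetric multipliers
\begin{align*}
Q(\xi_1,\xi_2)={}&F_{20}+\tfrac12F_{11}[\kappa(\xi_1)+\kappa(\xi_2)]\\
&+F_{02}\,\kappa(\xi_1+\xi_2),\\
C(\xi_1,\xi_2,\xi_3)={}&F_{30}+\tfrac13F_{21}\textstyle\sum_j\kappa(\xi_j)\\
&+\tfrac13F_{12}\textstyle\sum_{j<k}\kappa(\xi_j+\xi_k)\\
&+F_{03}\,\kappa(\xi_1+\xi_2+\xi_3).
\end{align*}
Define
\begin{equation}
\Gamma(\xi_1,\xi_2,\xi_3)=3C+2\sum_{\rm cyclic}
\frac{Q(\xi_1,\xi_2+\xi_3)\,Q(\xi_2,\xi_3)}{D(i\xi_2+i\xi_3)}.
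\label{eq:Gamma}
\end{equation}

If $i\omega_0$ is a root of $D$, then $\kappa(\omega_0)=(\beta-i\omega_0)/\alpha$. So $\Gamma_0:=\Gamma(\omega_0,\omega_0,-\omega_0)$ is a rational function of $\omega_0$ and $\kappa(2\omega_0)$. By Appendix~\ref{app:C}, we may assume that this function is not identically zero.

\begin{lemma}
\label{lem:cluster}
Let $\nu_1,\dots,\nu_L$ be distinct real numbers, let $B_1,\dots,B_L$ be nonzero complex numbers, and let $\eta,\eta'>0$. There are a lag distribution $K_0$ satisfying (U1) and numbers $\omega_j=\omega_0+\delta\nu_j$, with $\delta>0$ and $|\omega_j-\omega_0|<\omega_0/10$, such that:
\begin{enumerate}
\item[(a)] the roots of $D$ with $\RE\lambda\ge0$ are exactly $\pm i\omega_1,\dots,\pm i\omega_L$, and they are simple;
\item[(b)] whenever $\nu_k+\nu_l-\nu_m=\nu_j$,
\[
\left|\frac{\Gamma(\omega_k,\omega_l,-\omega_m)}{D'(i\omega_j)}-B_j\right|<\eta';
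\]
\item[(c)] the functions $1$, $\cos\omega_js$, $\sin\omega_js$ $(1\le j\le L)$ are linearly independent on the support of $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We allow densities at first and remove them at the end.

\emph{Step 1: one critical mode.} For the single lag $\tau_H$, the only roots with $\RE\lambda\ge0$ form a simple imaginary pair~\cite{hale}. The pair crosses the axis transversally as the lag varies, since $\RE(d\lambda/d\tau)^{-1}=\alpha^{-2}$. Move a small weight $w<\eta$ to the uniform distribution on $[0,1]$, and readjust the main lag so that the pair stays on the axis.

Next add a small trigonometric polynomial to the density on $[0,1]$. This lets us keep the total mass equal to one while prescribing the critical frequency $\omega_0$ and the value $\kappa(2\omega_0)$ anywhere in a small open set. Choose them so that $\Gamma_0\ne0$. Call the resulting measure $K_*$ and its characteristic function $D_*$. The density of $K_*$ is bounded below on $[0,1]$. The only roots of $D_*$ with $\RE\lambda\ge0$ are the simple roots $\pm i\omega_0$.

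\emph{Step 2: a model of the cluster.} Put
\[
E(\zeta)=D_*'(i\omega_0)\,\frac{\prod_{j=1}^L(\zeta-i\nu_j)}{(\zeta+1)^{L-1}}\,
\exp P\Big(\frac1{\zeta+1}\Big).
\]
By interpolation, we can choose the polynomial $P$ so that $P(0)=0$ and
\begin{equation}
E'(i\nu_j)=\Gamma_0/B_j,\qquad 1\le j\le L.
\label{eq:Eprime}
\end{equation}
The only zeros of $E$ are the $i\nu_j$. Moreover,
\[
E(\zeta)=D_*'(i\omega_0)\zeta+e_0+\sum_{k\ge1}e_k(\zeta+1)^{-k},
\]
where the series is entire in $1/(\zeta+1)$. So $|e_k|\le M2^{1-k}$ for some $M>0$, and the series is the Laplace transform of
\[
g(t)=e^{-t}\sum_{k\ge1}\frac{e_kt^{k-1}}{(k-1)!},\qquad |g(t)|\le Me^{-t/2}.
\]

\emph{Step 3: inserting the cluster.} Let $K_\delta$ be $K_*$ plus the density
\begin{equation}
\frac{\delta^2}{\alpha}\Big[3Me^{-\delta s/2}+2\RE\big(g(\delta s)e^{i\omega_0s}\big)\Big]
+\frac\delta\alpha\chi(s).
\label{eq:tail}
\end{equation}
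Here $\chi$ is a real function supported on $[0,1]$, chosen so that $\widehat\chi(i\omega_0)=e_0$ and the density~(\ref{eq:tail}) has integral zero. The first part has mass $O(\delta)$, so $\chi$ can be taken bounded uniformly in $\delta$. The bracket is positive, and the last term is absorbed by the density of $K_*$. Hence, for small $\delta$, $K_\delta$ is a probability measure within $O(\delta)$ of $K_*$ in total variation. Its characteristic function is
\begin{align*}
D_\delta(\lambda)={}&D_*(\lambda)+\delta\widehat\chi(\lambda)+\frac{3M\delta^2}{\lambda+\delta/2}\\
&+\delta\,\widehat g\Big(\frac{\lambda-i\omega_0}\delta\Big)
+\delta\,\widehat{\bar g}\Big(\frac{\lambda+i\omega_0}\delta\Big).
\end{align*}
Consequently, for $\RE\zeta\ge-1/4$ and $|\delta\zeta|\le\omega_0/2$,
\begin{equation}
\delta^{-1}D_\delta(i\omega_0+\delta\zeta)=E(\zeta)+O\big(\delta(1+|\zeta|^2)\big).
\label{eq:zoom}
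\end{equation}

We now adjust $e_1,\dots,e_L$ so that $D_\delta(i\omega_j)=0$ holds exactly. After division by $\delta$, these conditions are real-affine in the adjustments. Their linear part tends to the invertible matrix $[(1+i\nu_j)^{-k}]$. So adjustments of size $O(\delta)$ suffice, and they preserve positivity and Eq.~(\ref{eq:zoom}).

Since $|E(\zeta)|$ grows linearly, Eq.~(\ref{eq:zoom}) excludes roots with $\RE\zeta\ge0$ and $R_0\le|\zeta|\le r_0/\delta$, for fixed large $R_0$ and small $r_0$. For $|\zeta|\le R_0$, Hurwitz's theorem leaves only the simple roots $\zeta=i\nu_j$. In the closed right half-plane at distance at least $r_0$ from $\pm i\omega_0$, the function $|D_*|$ is bounded below and $D_\delta-D_*=O(\delta)$. This proves (a) for $K_\delta$.

By Eq.~(\ref{eq:zoom}), $D_\delta'(i\omega_j)\to E'(i\nu_j)$. Also $\widehat K_\delta\to\widehat K_*$ uniformly on the imaginary axis, and $D_*(0)$ and $D_*(2i\omega_0)$ are nonzero. Hence $\Gamma(\omega_k,\omega_l,-\omega_m)\to\Gamma_0$, and Eq.~(\ref{eq:Eprime}) gives (b). Fix such a small $\delta$.

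\emph{Step 4: finitely many lags.} By the Richter--Tchakaloff theorem~\cite{bayer}, a finite positive measure can be replaced by a finitely supported positive one without changing the integrals of finitely many given integrable functions. Divide $[0,\infty)$ into finitely many short intervals and a distant tail, and apply this theorem to the density of $K_\delta$ on each piece. Preserve the integrals of $e^{\delta s/4}$, of the functions in (c), and of their pairwise products.

The atom at the main lag and the roots $\pm i\omega_j$ are retained. So is the positive definite Gram matrix of the functions in (c), which proves (c). As the division is refined, the transforms converge to $\widehat K_\delta$ locally uniformly in $\RE\lambda>-\delta/4$. Thus (a) and (b) hold for a fine enough division.
\end{proof}

\subsection{Amplitude Equations}
\label{sec:3.4}

Lemma~\ref{lem:cluster} will give us approximate access to all systems of the form
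\begin{equation}
z_j'=A_jz_j+B_j\!\!\sum_{\nu_k+\nu_l-\nu_m=\nu_j}\!\!z_kz_l\bar z_m,\qquad z\in\mathbb C^L,
\label{eq:net}
\end{equation}
where the prime denotes $d/dT$, $A_j\in\mathbb C$, and $B_j\neq0$. Each mode has only two free coefficients. We show that this is enough.

Take $N$ \emph{main} modes with rationally independent $\nu_1,\dots,\nu_N$. Let $\uv_j$ be the unit vectors of $\mathbb Z^N$. For each vector
\[
\sigma=\uv_k+\uv_l-\uv_m,\qquad m\notin\{k,l\},
\]
add an \emph{auxiliary} mode with $\nu_\sigma=\nu_k+\nu_l-\nu_m$. Here $k=l$ is allowed. Put $Z_\sigma=z_kz_l\bar z_m$. With a small parameter $\gamma>0$, use the coordinates
\begin{equation}
z_j=e^{J_j/2+i\theta_j},\qquad z_\sigma=\gamma Z_\sigma y_\sigma,
\label{eq:coord}
\end{equation}
and write $I_j=e^{J_j}$ and $\Sigma=I_1+\dots+I_N$.

By rational independence, every resonance in Eq.~(\ref{eq:net}) is an identity between the corresponding integer vectors. The system is therefore invariant under translations of $\theta\in\mathbb T^N$, and $J'$, $y'$, $\theta'$ depend only on $(J,y)$. This remains true if each resonant monomial is given its own coefficient.

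We use two theorems of Fenichel~\cite{fenichel71,fenichel79}. Call a compact invariant manifold with boundary \emph{robustly attracting} if the field points strictly outward at its boundary and it is $3$-normally attracting. The latter means that normal vectors contract exponentially, more than three times as fast as any tangent vector.
\begin{itemize}
\item Such a manifold persists under $C^3$-small perturbations of the field and varies continuously in $C^2$.
\item In a smooth slow-fast system, a compact graph of linearly stable equilibria of the fast subsystem continues to a nearby locally invariant graph, attracting at the fast rate. The field on it tends to the reduced slow field in any fixed $C^k$ norm.
\end{itemize}
To apply these, extend $V$ smoothly to a larger ball $\Ball'$ so that it points strictly outward on $\partial\Ball'$.

\begin{lemma}
\label{lem:net}
One can choose $N$, $\gamma$, and the coefficients of Eq.~(\ref{eq:net}) so that the $(J,y)$ system has a robustly attracting graph over $p=(J_1,\dots,J_n)\in\Ball'$. The field on the graph can be made arbitrarily $C^1$-close to $V$, with $\sum_\sigma|z_\sigma|$ arbitrarily small.
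\end{lemma}

\begin{proof}
\emph{Step 1: eliminating the auxiliary modes.} The sum in Eq.~(\ref{eq:net}) is $\partial\mathcal H/\partial\bar z_j$, where $\mathcal H=\frac12\sum z_kz_l\bar z_m\bar z_j$ is taken over all resonant quadruples. Expansion in the auxiliary amplitudes gives
\[
\mathcal H=\Sigma^2-\tfrac12\sum_{j\le N}I_j^2
+\sum_\sigma c_\sigma(\bar z_\sigma Z_\sigma+z_\sigma\bar Z_\sigma)+\cdots.
\]
Here $c_\sigma=1$ if $k=l$ and $c_\sigma=2$ otherwise, and the omitted terms are at least quadratic in the auxiliary amplitudes. For arbitrary real $r_j,k_j,\varrho_\sigma$, set
\begin{align*}
A_j&=\frac{r_j}2,& B_j&=\frac i\gamma+\frac{k_j}2,\\
A_\sigma&=-\frac1{\gamma^2},& B_\sigma&=\frac1\gamma\Big(1-\frac{i\varrho_\sigma}{2c_\sigma^2}\Big).
\end{align*}
In the equation for a main mode, the term $(i/\gamma)(2\Sigma-I_j)z_j$ changes only the phase. Substituting Eq.~(\ref{eq:coord}), we find
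\begin{align*}
\gamma^2y_\sigma'={}&-y_\sigma+c_\sigma-\frac{i\varrho_\sigma}{2c_\sigma}+O(\gamma),\\
I'={}&\sum_jI_j\big[r_j+k_j(2\Sigma-I_j)\big]\uv_j\\
&-2\sum_\sigma c_\sigma(\IM y_\sigma)I_kI_lI_m\,\sigma+O(\gamma).
\end{align*}
The remainders are smooth in $(J,y,\gamma)$. As $\gamma\to0$, the variable $y$ is fast and stable, and the reduced field is
\begin{equation}
I'=\sum_jI_j\big[r_j+k_j(2\Sigma-I_j)\big]\uv_j+\sum_\sigma\varrho_\sigma I_kI_lI_m\,\sigma.
\label{eq:kin}
\end{equation}

Note that $(\uv_j+\uv_k-\uv_l)+(\uv_j+\uv_l-\uv_k)=2\uv_j$. In the coordinates $J$, Eq.~(\ref{eq:kin}) can therefore be any linear combination of the fields
\begin{equation}
\begin{gathered}
\uv_j,\qquad(2\Sigma-I_j)\uv_j,\qquad I_kI_l\uv_j,\\
2I_jI_k\uv_j-I_j^2\uv_k,
\end{gathered}
\label{eq:list}
\end{equation}
where $j,k,l$ are distinct.

\emph{Step 2: building polynomials.} We adapt the familiar device of representing monomials by additional variables~\cite{kerner}. Approximate $V$ in $C^1(\Ball')$ by a field $W$ whose components are polynomials in $I_1=e^{p_1},\dots,I_n=e^{p_n}$. Let $\Lambda$ be a large number.

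Introduce two reference modes, labelled $+$ and $-$, with
\[
J_\pm'=\Lambda\,(1-2I_+I_-+I_\mp^2).
\]
This field is a combination of those in Eq.~(\ref{eq:list}). It has the equilibrium $I_\pm=1$, where its Jacobian is $-2\Lambda$ times the identity.

Now introduce further main modes one at a time. For a new mode $j$, choose two distinct earlier modes $k,l$ and put
\begin{equation}
J_j'=\Lambda\,(I_kI_l-\widetilde I_j),
\label{eq:prod}
\end{equation}
where, with $\Sigma_j=\sum_{m\notin\{j,+,-\}}I_m$,
\begin{align*}
\widetilde I_j&=(2\Sigma-I_j)-2I_+\Sigma_j-4\\
&=I_j+2(1-I_+)\Sigma_j+2(I_++I_--2).
\end{align*}
The sums run over all main modes of the final system. The first expression shows that Eq.~(\ref{eq:prod}) is admissible. The second shows that $\widetilde I_j=I_j$ when $I_\pm=1$, so that $I_j=I_kI_l$ at equilibrium. The choice $l=+$ makes a copy of $I_k$. With finitely many copies and products, every nonconstant monomial of $W$ becomes the equilibrium value of some new $I_j$.

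Finally, define $J_1',\dots,J_n'$ by the components of $W$, with each nonconstant monomial replaced by the corresponding product $I_+I_j$. This is admissible as well. For large $\Lambda$, all main variables other than $p$ are fast. At their equilibrium, the Jacobian of the fast subsystem is triangular in the order in which the modes were introduced. Its diagonal entries are $-2\Lambda$, $-2\Lambda$, and the numbers $-\Lambda I_j$. The reduced slow field is $W$.

Thus, for large $\Lambda$, Eq.~(\ref{eq:kin}) has a robustly attracting graph over $\Ball'$ with field close to $W$. Fix $\Lambda$ and take $\gamma$ small. The graph persists inside the slow manifold of Step~1, and the $y$ directions contract at a rate of order $\gamma^{-2}$. So it is robustly attracting for the $(J,y)$ system. On it, $z_\sigma=O(\gamma)$.
\end{proof}

\subsection{Universality and Chaotic Cooperation}
\label{sec:3.5}

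\begin{proof}[Proof of Theorem~\ref{thm:2}]
We may assume that $\eta$ is so small that every field within $\eta$ of $V$ points inward on $\partial\Ball$. Fix the system of Lemma~\ref{lem:net}, with both errors less than $\eta/10$. Choose $\eta'$ so small that its graph persists, with errors less than $\eta/5$, whenever the coefficients of the resonant monomials are changed by less than $\eta'$. Take $K_0$ from Lemma~\ref{lem:cluster}, with characteristic function $D$.

By Lemma~\ref{lem:cluster}(c), there is a real signed measure $K_1$ on the support of $K_0$, of total mass zero, such that
\[
\alpha\widehat K_1(i\omega_j)=-A_jD'(i\omega_j)
\]
for all $L$ modes. For small $\varepsilon$, the measure $K_\varepsilon=K_0+\varepsilon^2K_1$ is a lag distribution satisfying (U1). Its critical roots are $i\omega_j+\varepsilon^2A_j+O(\varepsilon^4)$ and their conjugates.

We apply the centre manifold theorem at $K_0$, with $\varepsilon^2$ as a parameter~\cite{hale,diekmann}. For any finite degree of smoothness, it gives a locally invariant manifold with coordinates $z\in\mathbb C^L$. By Lemma~\ref{lem:cluster}(a) there are no unstable roots, so this manifold is locally exponentially attracting with asymptotic phase. Hence a small compact set that attracts a neighbourhood within it also attracts a neighbourhood in the space of histories.

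The normal form on the centre manifold is computed as usual~\cite{diekmann,fm}. Start with $x-x^*=\sum_j(z_j+\bar z_j)$. A forcing monomial of frequency $\xi$ with $D(i\xi)\ne0$ is divided by $D(i\xi)$ and added to this expansion. A forcing monomial of frequency $\omega_j$ is divided by $D'(i\omega_j)$ and added to $\dot z_j$.

Since $|\omega_j-\omega_0|<\omega_0/10$, no quadratic monomial is resonant. The second-order coefficients are $Q(\xi_1,\xi_2)/D(i\xi_1+i\xi_2)$. The cubic monomials of frequency $\omega_j$ are exactly the $z_kz_l\bar z_m$ with $\nu_k+\nu_l-\nu_m=\nu_j$. Their forcing coefficients are given by Eq.~(\ref{eq:Gamma}). After replacing $z$ by $\varepsilon z$ and putting $T=\varepsilon^2t$, we obtain
\begin{align}
z_j'={}&(i\varepsilon^{-2}\omega_j+A_j)z_j\nonumber\\
&+\sum\frac{\Gamma(\omega_k,\omega_l,-\omega_m)}{D'(i\omega_j)}z_kz_l\bar z_m+O(\varepsilon),
\label{eq:nf}\\
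x={}&x^*+2\varepsilon\RE\sum_jz_j+O(\varepsilon^2).
\label{eq:obs}
\end{align}
The first sum is over the resonant triples. The remainders are uniform in $C^3$ on bounded sets.

Omit for the moment the remainder and the terms $i\varepsilon^{-2}\omega_jz_j$. By Lemma~\ref{lem:cluster}(b) and the choice of $\eta'$, the $(J,y)$ system has a robustly attracting graph over $\Ball'$. Its product with $\mathbb T^N$ is robustly attracting too. On this product $p'=\widetilde V(p)$ and $\theta'=\Omega(p)$, which defines $\widetilde V$ and $\Omega$ independently of $\varepsilon$.

Because $\omega_\sigma=\omega_k+\omega_l-\omega_m$, restoring the terms $i\varepsilon^{-2}\omega_jz_j$ only adds the constant $\varepsilon^{-2}(\omega_1,\dots,\omega_N)$ to $\theta'$. This drift is large, but it consists of isometries that commute with the unperturbed flow. In the co-rotating frame the remainder is still $O(\varepsilon)$ in $C^3$, uniformly in time. So each fixed-time map of Eq.~(\ref{eq:nf}) is $O(\varepsilon)$-close to the unperturbed map followed by a translation of $\theta$. The graph transform that proves persistence~\cite{fenichel71} is uniform over these translations.

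We conclude that Eq.~(\ref{eq:nf}) has an attracting invariant graph over $(p,\theta)\in\Ball'\times\mathbb T^N$, which converges in $C^2$ to the unperturbed one. Substituting it into the equations for $p$ and $\theta$ gives Eq.~(\ref{eq:target}). Since $\widetilde V$ points inward on $\partial\Ball$, the part over $\Ball\times\mathbb T^N$ is forward invariant and attracts a neighbourhood. This is (U2). Property (U3) follows from Eq.~(\ref{eq:obs}) and the smallness of the auxiliary modes, with $\rho_j=e^{J_j/2}$ evaluated on the unperturbed graph.
\end{proof}

Below, an attractor is a compact invariant set that attracts a neighbourhood in the space of histories.

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:1}(ii) or of Theorem~\ref{thm:2}, and let $k\ge1$. There is a lag distribution with at least $k$ disjoint attractors that contain no fixed point. There is also a lag distribution with an attractor on which every solution has $k$ independent directions of exponential instability. In both cases an arbitrarily large majority can share one lag.
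\end{corollary}

\begin{proof}
For the first claim, take $V$ with $k$ hyperbolic sinks. Disjoint trapping neighbourhoods of the sinks, multiplied by $\mathbb T^N$, remain trapping for Eq.~(\ref{eq:target}) when $\eta$ and $\varepsilon$ are small. On them $\theta'\ne0$.

For the second, suspend a hyperbolic toral automorphism with $k$ expanding directions. Embed the resulting flow as a normally attracting submanifold of a field $V$ on a ball. For small $\eta$, the field $\widetilde V$ has a nearby hyperbolic attractor $\mathcal A$. The limiting system in Eq.~(\ref{eq:target}) acts isometrically on the torus fibres. Hence a trapping neighbourhood of $\mathcal A\times\mathbb T^N$ carries a strictly invariant, uniformly expanded field of cones around $k$-dimensional subspaces, independent of $\theta$. This property is unaffected by translations of $\theta$ and survives $C^1$-small perturbations.
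\end{proof}

Another consequence concerns games themselves. Take the replicator equation of any game with strategy frequencies $X_0,\dots,X_n$, and write it in the variables $p_j=\log(X_j/X_0)$. Modify it outside a given compact set so that it points inward on a large ball. The spectral powers $\rho_1^2,\dots,\rho_n^2$ of the two-strategy population then evolve on that set like the ratios $X_j/X_0$ in the larger game, up to an arbitrarily small error in the vector field.

\section{Discussion and Conclusion}
\label{sec:6}

Let us collect what the theorems say about delay and mutation. First, under assumption (M), the Hopf condition for symmetric social delay has a global meaning. Where it fails at every interior fixed point, no lag distribution can sustain oscillations on an open set of histories, even oscillations of large amplitude. Second, where it holds, the limit cycle is only the simplest of the possible outcomes. Small solutions cannot be chaotic with one lag~\cite{mps}, so the complexity is due entirely to a small minority with other lags. Third, mutation does not reduce this repertoire gradually: all of it remains available up to the threshold.

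As an illustration, consider the Snowdrift game $(a,b,c,d)=(2,1,3,0)$ of Ref.~\cite{mittal} with $\mu>0$. Its only fixed point in $[0,1]$ is $1/2$, with $\alpha=q-\frac12$ and $\beta=-3(1-q)-2\mu$. If $8q\le7+4\mu$, every solution converges for every lag distribution. If $8q>7+4\mu$, the equation is universal. Without mutation, every Snowdrift game is universal, since then $\beta=0<\alpha$. For $q\le3/4$, every game satisfying (M) has global convergence. For symmetric delay, this explains the observation in Ref.~\cite{mittal} that social delay produces cycles only when replication is fairly accurate.

The results have limits. The oscillations we construct are small, their amplitudes change slowly, and the target dynamics comes with additional phase variables. The lags are numerous and finely tuned, and some are very long. We make no claim about typical lag distributions. Convergence is proved only for symmetric social delay; for the other five models we prove only universality.

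It would be interesting to know how few lags suffice for a given attractor, and whether biological delay obeys a similar alternative. One may also ask how much of this structure survives demographic noise in a finite population.

\section*{APPENDICES}
\appendix

\section{Convergence without Mutation}
\label{app:A}

Let $q=1$ and $\mu=0$, so that $F=x(1-x)\Delta(v)$ with $\Delta=f_1-f_2$. If $\Delta$ does not change sign on $[0,1]$, every solution is monotone and converges to a fixed point. Otherwise $\Delta(v)=k(v-x^*)$ with $x^*\in(0,1)$ and $k\ne0$. If $k<0$, then $\beta=0<\alpha$, which is excluded in Theorem~\ref{thm:1}(i).

Let $k>0$. For histories with values in $(0,1)$, the log-odds $y$ of $x$ satisfy
\[
\dot y=k\int\big(x(t-s)-x^*\big)K(ds),\qquad|\dot y|\le k.
\]
Let $y^*$ be the log-odds of $x^*$. Say that a history escapes if $|y(t)-y^*|>kh$ for some $t\ge h$. This is an open condition. It puts the whole segment on $[t-h,t]$ strictly on one side of $x^*$, after which $x$ tends monotonically to $0$ or $1$.

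Take two strictly ordered histories. The difference of their log-odds is positive and nondecreasing for $t\ge0$. If neither escapes, both log-odds are bounded, so the difference of the frequencies is bounded below. The difference of the log-odds then grows linearly, a contradiction. Thus, among the small constant shifts of a given history, at most one fails to escape. The escaping histories are therefore open and dense.

\section{Convergence for an Increasing Response Map}
\label{app:B}

Let mutation be present and $G'>0$. We may assume $h>0$, since otherwise the equation is a scalar ordinary differential equation. On the interval $U=(G(0),G(1))$ we have $F_v>0$. The set $X$ of histories with values in $U$ is open and forward invariant. Applying Eq.~(\ref{eq:enclose}) twice shows that every solution eventually stays in a compact subinterval of $U$.

On $X$ the equation is cooperative and irreducible, and orbits have compact closure. The semiflow is therefore strongly order preserving, and the limit set dichotomy holds~\cite{smith}. It states that, for two distinct ordered histories, either the limit sets coincide and consist of fixed points, or every point of one limit set lies below every point of the other.

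In the first case both solutions converge, because the fixed points are isolated. So two ordered nonconvergent solutions have nondegenerate intervals $[\lo,\hi]$ with disjoint interiors. By Eq.~(\ref{eq:incr}), each such interval contains one of the at most three fixed points. Hence a totally ordered subset of $X$ contains at most six nonconvergent histories.

Now take any history $\phi$ with values in $(0,1)$, and a time $t_0$ at which its state lies in $X$. We claim that the derivative of the time-$t_0$ map at $\phi$ has dense range. The variational equation is
\[
\dot u(t)=F_x\,u(t)+F_v(x(t))\sum_kw_k\,u(t-\tau_k).
\]
The coefficient $F_v(x(t))$ vanishes at only finitely many times in $[0,t_0]$. Indeed, at a zero $x_0$ of $F_v$, the velocity $F(x_0,v)$ is independent of $v$, and it is nonzero because $G$ is not constant.

Consider a time step $\vartheta>0$ smaller than $h$ and smaller than the gap between $h$ and any other lag. Given a $C^1$ target on $[t+\vartheta-h,t+\vartheta]$, let $u$ equal the target on $[t+\vartheta-h,t]$. The values of $u$ on $[t-h,t+\vartheta-h]$ are free, apart from continuity. During the step they enter only through the term with lag $h$. This term can be made $L^1$-close to the forcing for which the target is an exact solution. By Gronwall's inequality, the solution is then uniformly close to the target. So each step has dense range, and so does their composition.

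Choose $\psi$ whose image under this derivative is strictly positive. For small $|s|$, the time-$t_0$ states of $\phi+s\psi$ form a strictly increasing arc in $X$. Arbitrarily close to $0$ there are therefore $s_1<s_2$ whose solutions converge to the same fixed point. By comparison, every history whose time-$t_0$ state lies strictly between these two converges as well. Such histories form an open set containing $\phi+s\psi$ for $s_1<s<s_2$. The interior of the set of convergent histories is thus dense.

\section{Genuine Nonlinearity}
\label{app:C}

We first show that, for genuinely nonlinear $F$, the function $\Gamma_0$ is not identically zero, possibly after a change of variable $u\mapsto u+ku^2$ in $u=x-x^*$. Such a change preserves the form of Eq.~(\ref{eq:main}) and the values of $\alpha$ and $\beta$. It alters (U3) only by $O(\varepsilon^2)$.

Put $\rho=\beta/\alpha$, $w=\omega_0/\alpha$, $\kappa_1=\rho-iw$, and $\kappa_2=\kappa(2\omega_0)$. Eq.~(\ref{eq:Gamma}) gives
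\begin{align*}
\Gamma_0={}&3F_{30}+F_{21}(2\kappa_1+\bar\kappa_1)+F_{12}(2+\kappa_2)+3F_{03}\kappa_1\\
&+\frac{4Q(\omega_0,0)\,Q(\omega_0,-\omega_0)}{\alpha-\beta}\\
&+\frac{2Q(-\omega_0,2\omega_0)\,Q(\omega_0,\omega_0)}{\alpha(\kappa_2-\rho+2iw)}.
\end{align*}
At $\kappa_2=\rho-2iw$, the last numerator equals
\[
(2Y_1-iwY_2)(Y_1-iwY_2),
\]
where $Y_1=F_{20}+\rho(F_{11}+F_{02})$ and $Y_2=F_{11}+2F_{02}$. If $\Gamma_0\equiv0$, this vanishes for all $w$, so $Y_1=Y_2=0$. The quadratic part of $F$ is then a multiple of $\beta u^2-2\alpha uv+\alpha v^2$. The change $u\mapsto u+ku^2$ adds exactly $k$ times this form, so we can remove the quadratic part.

In the new variable only the first line of $\Gamma_0$ remains. If it also vanishes identically, then $F_{12}=0$, $F_{21}=-3F_{03}$, and $F_{30}=2\rho F_{03}$. The cubic part is then a multiple of $2\beta u^3-3\alpha u^2v+\alpha v^3$, and a change $u\mapsto u+ku^3$ removes it. This contradicts genuine nonlinearity.

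It remains to check the six models. Suppose that $\alpha>|\beta|$ and that Eq.~(\ref{eq:lin}) holds. Differentiation in $v$ gives
\[
F_v=-\alpha\,\xi'(v)/\xi'(u)+O_3.
\]
In each model $F_v$ is a polynomial of degree at most two. For social delay it is independent of $v$, so $\xi'=1+O_3$. For biological delay it is affine in each variable. Setting $u=0$ then gives $\xi'(v)=1+kv+O_3$, and setting $v=0$ gives $k^2=0$. In either case $F_v$ is the nonzero constant $-\alpha$.

For social delay,
\[
F_v=s_1x(q-x)+s_2(1-x)(1-q-x).
\]
Here $s_1=a-b$ and $s_2=c-d$, except that $s_j=0$ for an undelayed type. If this polynomial is constant, then $s_1=s_2$, and its values at $0$ and $1$ are opposite. So it is zero, a contradiction.

For asymmetric biological delay, $F_v$ has the factor $q-x$ or $1-q-x$, so it is not a nonzero constant. For symmetric biological delay,
\[
F_v=(q-x)\,[vf_1(v)]'+(1-q-x)\,[(1-v)f_2(v)]'.
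\]
This is a nonzero constant only if the two derivatives are opposite constants, that is, if $a=b=c=d$. With nonnegative payoffs we then have $\alpha=(1-2q)a\le a+2\mu=|\beta|$, again a contradiction.

\end{document}
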